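# Exact Identifiability Criteria and a Load Threshold at ln 2 for Classes of Nonlinear Sensors in Microfluidic Partitioning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Microfluidic assays infer $N$ analyte concentrations from the readings of Poisson-loaded partitions. Kota et al. proved that a rank condition on single-copy fingerprints ensures identifiability when sensors are monotonic, ignore nonresponsive analytes, and treat analytes with equal fingerprints as interchangeable. We replace these hypotheses with one number, $\gamma$, attached to a class of sensors with given deterministic fingerprints. Every member of the class is identifiable when the load (mean copies per partition) is below $\ln(1+\gamma)$. If blank partitions are recognizable, sensors can saturate, and multiply occupied partitions may read randomly, then $\gamma=\infty$ is necessary and sufficient for the whole class to be identifiable at all loads. Monotonicity can be deleted from the earlier theorem at loads below $\ln 2$, and this constant is optimal. For sensors with finitely many readings, we also bound the finite-sample error of maximum likelihood estimation below the load $\ln(1+\gamma)$. Finally, we consider one group of noiseless monotonic sensors with distinct nonblank fingerprints and a fixed load bound $\Lambda$. For sufficiently small $\ell_1$ error $\varepsilon$, the worst-case number of partitions has order $N/\varepsilon^2$, $N^2/\varepsilon^2$, or $(e^\Lambda-1)^{2N}/\varepsilon^2$ when $\Lambda$ is below, at, or above $\ln 2$, respectively.

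---

Digital assays divide a sample among many droplets or wells but read only a few channels from each. Nonspecific sensors let these channels cover large panels, at the cost of ambiguous readings: a partition holding several analytes may look like one holding a different analyte. The first question about such an assay is whether the distribution of readings determines the concentrations. The second is how many partitions are needed to estimate them.

For linear sensors, Kota, LeJeune, Drezek, and Baraniuk proved identifiability when the sensing matrix has distinct columns and no nonzero nonnegative null vector.¹ Kota et al. then treated nonlinear sensors applied in several groups.² Their Theorem S2.7, the most general result we know for this model, assumes monotonicity, responsiveness, and fingerprint equivalence. It concludes identifiability when a fingerprint matrix $Z$ has rank $N$. They noted that these conditions are only sufficient and give no guarantee for finitely many partitions.

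Two other lines of work are relevant. Decompounding recovers a jump distribution from Poisson sums,³˒⁴ and the constant $\ln 2$ is familiar there from the convergence of a logarithmic series. Those methods rely on additive measurements. In reaction network theory, injectivity of a class of maps is characterized through its class of Jacobian matrices and their sign vectors,⁵˒⁶ and failures of injectivity are linked to positive cycles.⁷ Even cycles and NP-completeness arise similarly for sign-solvable linear systems.⁸ We borrow this viewpoint. Applying it requires finding the constraints that Poisson loading places on the Jacobian and building sensors that realize the cancellations those constraints allow.

In this work, we derive a criterion that contains the theorem of ref 2, covers sensors that violate any of its three assumptions, and has a converse for a broad family of sensor classes. We then give finite-sample guarantees and determine their worst-case order for one group of monotonic sensors.

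## THEORETICAL SECTION

**Partition Model.** A partition holds $x\sim\mathrm{Poisson}(\lambda)$, with $N$ independent coordinates. The *load* is $\sum_n\lambda_n$. Each of $G$ groups has a known sensor $p(y|x)$ with countably many possible readings. Empty and singly occupied partitions read deterministically, while other partitions may read randomly. Additional noise that forms an identifiable mixture, as assumed in ref 2, does not affect our sufficient conditions for identifiability. Our finite-sample results assume that the readings themselves are observed.

**Sensor Classes.** We describe a class of sensors by a *specification* with three parts in each group. The *blocks* are sets of interchangeable analytes, and they may be singletons. The *fingerprint* of a block is the reading of one isolated copy. Its *reach* is the set of readings allowed when the block is present. For a monotonic sensor, the reach consists of the readings at or above the fingerprint.

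A specification is *faithful* if no block reaches the blank reading, and *saturating* if some reading is reached by every block. The binary ddPCR model of ref 2 has both properties.

## RESULTS AND DISCUSSION

**Overview of the Approach.** Raising a concentration slightly adds a copy to a few partitions. A previously empty partition then shows that analyte's fingerprint, while an occupied one shows some reading in its reach. At loads up to $\Lambda$, occupied partitions outnumber empty ones by at most

$$\rho=e^\Lambda-1. \tag{1}$$

A change in concentrations can go unnoticed only if the occupied partitions cancel the evidence from the empty ones. The *masking number* $\gamma$ is the smallest ratio at which the specification permits such a cancellation in all groups at once (Supporting Information S1).

**Identifiability of the System.** Our main result is Theorem S1.5. Every system meeting a specification is identifiable at loads below $\ln(1+\gamma)$. For faithful, saturating specifications, all such systems are identifiable at all loads if and only if $\gamma=\infty$, which is decided by a test on signs. If, in addition, one analyte has the largest reach in every group, then $\ln(1+\gamma)$ is the exact critical load of the class. Table 1 lists consequences (Supporting Information S2).

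**Table 1. Hypotheses and Guarantees** (R, responsiveness; FE, fingerprint equivalence)

| hypotheses | identifiability |
|---|---|
| rank $Z=N$, R, FE, monotonic | all loads (ref 2) |
| rank $Z=N$, R, FE, no even cycle of blocks reaching one another's fingerprints | all loads |
| rank $Z=N$, R, FE | loads below $\ln 2$, an optimal constant |
| rank $Z=N$ alone | loads below $\ln(1+\gamma)$, which is positive |
| R, monotonic (random sensors included) | all loads, for the whole class, exactly when the test below is met |

The test in the last row is that no nonzero change $\delta$ has both of the following properties in every group. First, $\delta$ sums to zero over the responsive analytes. Second, each minimal fingerprint among the changed responsive analytes is shared by one that increases and one that decreases. Deciding this is coNP-complete, so no polynomial-time rank test can be exact unless P = NP.

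We use fingerprint equivalence in the form invoked in the proof of Lemma S2.6 of ref 2: the reading depends only on the total count in each fingerprint class. The printed definition is weaker, and Example S2.6 shows that it does not suffice. The ddPCR model of ref 2 has the stronger property and is unaffected.

**Scaling for Sparse Samples.** With $M$ binary channels, the rank condition requires $N\le G(2^M-1)$. Our criterion also has a version for samples containing at most $k$ analytes. We combine it with the Reed–Solomon construction of Kautz and Singleton.⁹ For $M\ge2$ and any prime power $Q$ with $G\le Q\le\binom{M}{\lfloor M/2\rfloor}$, this gives barcodes for $Q^{\lceil G/k\rceil}$ analytes that work with every monotonic sensor. With six channels, nine groups, and $k=4$, the panel has 6859 analytes, whereas the rank condition allows 567. This count presumes that probes realizing the barcodes are available.

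**Characterization of the Number of Partitions.** Suppose that $\Lambda<\ln(1+\gamma)$ and each group reads $D$ partitions on $M$ binary channels. The maximum likelihood estimate over loads up to $\Lambda$ satisfies

$$\mathbb E\|\hat\lambda-\lambda\|_1^2\le \frac{8\kappa^2G(2^M-1)}{D}, \tag{2}$$

where $\kappa$ depends only on the specification and $\Lambda$ (Theorem S3.2).

Identifiability alone does not make a practical number of partitions sufficient. Consider one group of noiseless monotonic sensors with distinct nonblank fingerprints, all of which are identifiable by ref 2. For fixed $\Lambda$ and sufficiently small $\varepsilon$, the worst-case number of partitions needed for expected $\ell_1$ error $\varepsilon$ is

$$D^*\asymp\begin{cases}N/\varepsilon^2,&\Lambda<\ln2,\\ N^2/\varepsilon^2,&\Lambda=\ln 2,\\ (e^\Lambda-1)^{2N}/\varepsilon^2,&\Lambda>\ln2,\end{cases} \tag{3}$$

up to factors depending only on $\Lambda$. Theorem S3.5 gives the ranges of $\varepsilon$. The transition occurs when half of the partitions are empty. Below it, the order is the same as if the contents of every partition were observed directly.

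## CONCLUSIONS

The masking number gives a sufficient condition for identifiability for arbitrary sensors with deterministic blank and single-copy readings. For faithful, saturating classes, it gives an exact condition at unrestricted load. Under the other hypotheses of ref 2, keeping more than half of the partitions empty removes the need for monotonicity. For one monotonic group, it also prevents exponential growth in the number of partitions.

Some limits remain. Our converse concerns a class, so an individual sensor in a failing class may still be identifiable. With several groups, its proof uses random readings, and we do not know an exact criterion for deterministic sensors alone. Equation 2 concerns a global maximizer of the likelihood and says nothing about the convergence of gradient methods. Finally, the exponential case of eq 3 needs long chains of ordered fingerprints, which cannot occur with a fixed number of binary channels.

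## ASSOCIATED CONTENT

The Supporting Information follows the references and contains all formal statements and proofs.

---

# Supporting Information

## S1 Theory: Identifiability for Classes of Sensors

### S1.1 Notation

Throughout, $\|\cdot\|$ is the $\ell_1$ norm or its induced matrix norm. We write $e_c$ for a standard basis vector, with $e_0=0$, and $1_y$ for the unit mass at reading $y$. Positive and negative parts satisfy $a=a^+-a^-$. The coordinatewise order is $\preceq$, and $\prec$ excludes equality. We use $\mu^v=\prod_c\mu_c^{v_c}$ and $v!=\prod_c v_c!$.

For $1\le k\le N$, let $\Theta_k(\Lambda)$ be the set of $\lambda\succeq0$ with at most $k$ nonzero entries and $\|\lambda\|\le\Lambda$. Let $\Delta_k$ be the compact set of $\delta\in\mathbb R^N$ with $\|\delta\|=1$, at most $k$ positive entries, and at most $k$ negative entries. The case $k=N$ imposes no sparsity.

A *system* has one sensor per group, and $P^g_\lambda$ is the law of a reading in group $g$. The system is *identifiable* on a set if $\lambda\mapsto(P^g_\lambda)_g$ is injective there. We omit $g$ when discussing a single group.

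### S1.2 Definitions and Assumptions

**Definition S1.1 (Specification).** *For each group, a specification lists:*

- *disjoint nonempty blocks $\mathcal B_1,\dots,\mathcal B_C\subseteq\{1,\dots,N\}$, with $C\times N$ indicator matrix $B$;*
- *a countable set $\mathcal Y$ of readings, a blank $\phi_0\in\mathcal Y$, and fingerprints $\phi_1,\dots,\phi_C\in\mathcal Y$, not necessarily distinct;*
- *reach sets $\mathcal R_c\subseteq\mathcal Y$ with $\phi_c\in\mathcal R_c$ and $\mathcal R_0=\mathcal Y$.*

*A sensor conforms if $p(y|x)=q(y|Bx)$, where $q(\phi_c|e_c)=1$ for $0\le c\le C$, and $q(\cdot|v)$ is supported on $\mathcal R_c$ whenever $v_c\ge1$.*

Every deterministic sensor conforms to a specification, since we may take $N$ singleton blocks and $\mathcal R_c=\mathcal Y$.

**Definition S1.2 (Types of Specification).** *A specification is faithful if, in each group, $\phi_0\notin\mathcal R_c$ for all $c\ge1$. It is saturating if each group has a reading $\top\in\bigcap_c\mathcal R_c$. It is monotonic if, in each group, $\mathcal Y\subseteq\mathbb R^M$ and $\mathcal R_c=\{y\in\mathcal Y:y\succeq\phi_c\}$ for $0\le c\le C$.*

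Let $\mathcal F=\{\phi_0,\dots,\phi_C\}$. To $\delta\in\mathbb R^N$ we associate the vector $u=(u_0,\dots,u_C)$ given by

$$u_c=(B\delta)_c\quad(c\ge1),\qquad u_0=-\sum_{c\ge1}u_c.$$

**Definition S1.3 (Masking).** *Nonnegative vectors $\nu_0,\dots,\nu_C\in\mathbb R^{\mathcal F}$ are $\rho$-admissible if each $\nu_c$ is supported on $\mathcal R_c$ and $\|\nu_c\|\le\rho$. A vector $\delta$ is $\rho$-masked in a group if some $\rho$-admissible family satisfies*

$$\sum_{c=0}^C u_c(1_{\phi_c}+\nu_c)=0. \tag{S1}$$

*The masking number $\gamma_k$ is the infimum of the $\rho\ge0$ for which some $\delta\in\Delta_k$ is $\rho$-masked in every group, with $\inf\emptyset=\infty$. We write $\gamma=\gamma_N$.*

By compactness, a finite infimum is attained.

**Definition S1.4 (Sign Masking).** *A vector $\delta$ is sign-masked in a group if every $c\in\{0,\dots,C\}$ with $u_c\ne0$ has a partner $d$ with $u_cu_d<0$ and $\phi_c\in\mathcal R_d$.*

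### S1.3 Proof of Identifiability

We first express the difference between two reading distributions in the form of eq S1. Define the matrix

$$A(\lambda)_{yc}=\mathbb E_\lambda\, q(y|Bx+e_c),\qquad y\in\mathcal F,\quad 0\le c\le C.$$

**Lemma S1.1.** *Let the sensor conform, and let $\lambda,\lambda'\in\Theta_N(\Lambda)$. Put $\delta=\lambda-\lambda'$ and $\bar A=\int_0^1A(\lambda'+t\delta)\,dt$. Then*

$$(P_\lambda-P_{\lambda'})|_{\mathcal F}=\bar Au. \tag{S2}$$

*Column $c$ of $\bar A$ equals $\theta(1_{\phi_c}+\nu_c)$, where $\theta\ge e^{-\Lambda}$ and the $\nu_c$ are $(e^\Lambda-1)$-admissible.*

*Proof.* The blocks are disjoint, so $v=Bx$ has independent Poisson coordinates with means $\mu=B\lambda$. For bounded $h$, termwise differentiation gives

$$\partial_{\mu_c}\mathbb Eh(v)=\mathbb E[h(v+e_c)-h(v)].$$

Take $h=q(y|\cdot)$. The derivative of $P(y)$ along the segment from $\lambda'$ to $\lambda$ is $\sum_{c\ge1}u_c(A_{yc}-A_{y0})=(Au)_y$. Integration gives eq S2.

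Let $\theta\ge e^{-\Lambda}$ be the average of $\Pr(v=0)$ along the segment. The event $v=0$ contributes $\theta1_{\phi_c}$ to column $c$. The remainder is nonnegative, is supported on $\mathcal R_c$, and has mass at most $1-\theta\le\theta(e^\Lambda-1)$. □

**Lemma S1.2.** *If $\Lambda<\ln(1+\gamma_k)$, there is a finite $\kappa$, depending only on the specification, $k$, and $\Lambda$, such that every conforming system satisfies*

$$\|\lambda-\lambda'\|\le\kappa\max_g\|P^g_\lambda-P^g_{\lambda'}\|\qquad\text{for all }\lambda,\lambda'\in\Theta_k(\Lambda). \tag{S3}$$

*Proof.* Consider the maximum over groups of the norm of the left side of eq S1. Minimize it over $\delta\in\Delta_k$ and over $(e^\Lambda-1)$-admissible families in all groups. The minimum $\sigma$ is attained by compactness, and it is positive because $e^\Lambda-1<\gamma_k$. For distinct $\lambda,\lambda'\in\Theta_k(\Lambda)$, the normalized difference lies in $\Delta_k$. Lemma S1.1 then gives eq S3 with $\kappa=e^\Lambda/\sigma$. □

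When the load is unrestricted, only signs matter.

**Lemma S1.3.** *In any group, $\delta$ is $\rho$-masked for some finite $\rho$ if and only if it is sign-masked. For a faithful specification, either property implies $u_0=0$.*

*Proof.* Suppose that eq S1 holds and $u_c\ne0$. At coordinate $\phi_c$, term $c$ is nonzero and has the sign of $u_c$. Some term $d$ must have the opposite sign there, so $u_cu_d<0$ and $\phi_c\in\mathcal R_d$.

Conversely, suppose that $\delta$ is sign-masked, and put $z_y=\sum_{c:\phi_c=y}u_c$. For each $y$ with $z_y\ne0$, choose $c$ with $\phi_c=y$ and $u_cz_y>0$. For one partner $d$ of $c$, set $\nu_d(y)=-z_y/u_d>0$. With all other entries zero, eq S1 holds.

Finally, index 0 cannot have a partner in a faithful specification. □

Next, we turn a solution of eq S1 into a sensor with two exactly equal reading distributions.

**Lemma S1.4.** *Consider a group of a faithful, saturating specification. Let $\delta$ satisfy eq S1 with an admissible family $(\nu_c)$. Let $\lambda,\lambda'\succeq0$ satisfy $\lambda-\lambda'=t\delta$ with $t>0$, and put $\mu=B\lambda$ and $\mu'=B\lambda'$. For the indices $c$ with $u_c\ne0$, suppose there are disjoint sets $\mathcal E_c\subseteq\{v\in\mathbb Z_+^C:\|v\|\ge2\}$ such that:*

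1. *$\mathcal R_c\subseteq\mathcal R_d$ whenever some $v\in\mathcal E_c$ has $v_d\ge1$;*
2. *$\sum_{v\in\mathcal E_c}(\mu^v-\mu'^v)/v!=r_c\,tu_c$ with $r_c>\|\nu_c\|$.*

*Then some conforming sensor has $P_\lambda=P_{\lambda'}$.*

*Proof.* On $e_c$, the sensor reads $\phi_c$. On $\mathcal E_c$, it reads each $y\in\mathcal F\setminus\{\top\}$ with probability $\nu_c(y)/r_c$, and otherwise reads $\top$. On all remaining states, it reads $\top$. The probabilities are valid by condition 2, and the sensor conforms by condition 1.

Lemma S1.3 gives $u_0=0$, so $\|\mu\|=\|\mu'\|$. For $y\in\mathcal F\setminus\{\top\}$,

$$e^{\|\mu\|}(P_\lambda-P_{\lambda'})(y)=\sum_vq(y|v)\frac{\mu^v-\mu'^v}{v!}=t\sum_{c\ge1}u_c\big(1_{\phi_c}(y)+\nu_c(y)\big)=0.$$

The only other possible reading is $\top$, so its probabilities agree as well. □

**Theorem S1.5.** *Fix a specification and $1\le k\le N$.*

*(a) If $\Lambda<\ln(1+\gamma_k)$, every conforming system is identifiable on $\Theta_k(\Lambda)$ and satisfies eq S3.*

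*(b) If the specification is faithful and saturating, the following are equivalent:*

1. *every conforming system is identifiable on $\Theta_k(\infty)$;*
2. *$\gamma_k=\infty$;*
3. *no $\delta\in\Delta_k$ is sign-masked in every group.*

*For a monotonic specification, the equivalence persists when statement 1 is restricted to random mixtures of monotonic functions. For $G=1$, it persists when statement 1 is restricted to deterministic sensors.*

*(c) Let the specification be faithful and saturating. Suppose that some analyte $n$ lies, in each group, in a block $b$ with $\mathcal R_c\subseteq\mathcal R_b$ for all $c\ge1$. Then, for every $\Lambda>\ln(1+\gamma)$, some conforming system is not identifiable on $\Theta_N(\Lambda)$.*

*Proof.* (a) This is Lemma S1.2.

(b) Statements 2 and 3 are equivalent by Lemma S1.3, and 2 implies 1 by part (a). Suppose that $\gamma_k<\infty$, and take $\delta\in\Delta_k$ that is $\gamma_k$-masked in every group. Put $\lambda=t\delta^+$ and $\lambda'=t\delta^-$, which are distinct and $k$-sparse. In each group, take $\mathcal E_c=\{2e_c\}$. Then

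$$r_c=\frac{\mu_c+\mu'_c}{2}\ge\frac{t|u_c|}{2}.$$

For large $t$, all these numbers exceed $\gamma_k$. Lemma S1.4 supplies a sensor in every group with $P_\lambda=P_{\lambda'}$, so statement 1 fails.

For a monotonic specification, $\top$ dominates every fingerprint. Drawing the reading at each $2e_c$ in advance gives a function with

$$f(0)\preceq f(e_c)\preceq f(2e_c)\preceq\top$$

and with value $\top$ on all other states. Every such function is monotonic.

Now let $G=1$, and let $\delta\in\Delta_k$ be sign-masked. If $u=0$, every conforming sensor confuses $\delta^+$ with $\delta^-$, including the deterministic one that reads $\top$ whenever $\|v\|\ge2$. Otherwise, choose a partner $d(c)$ for each $c$ with $u_c\ne0$. Iterating $d$ produces a cycle of blocks with alternating signs. Let the sensor read $\phi_c$ on $2e_{d(c)}$ for $c$ on the cycle, and $\top$ on all other states with $\|v\|\ge2$.

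Let $\lambda$ place rate 2 on one analyte in each positive block of the cycle, and let $\lambda'$ do the same for the negative blocks. Both are $k$-sparse and have the same load $L$. For a loaded block $d$, the states $e_d$ and $2e_d$ each have probability $2e^{-L}$. Under either vector, the reading law therefore has mass $e^{-L}$ at the blank, a contribution $2e^{-L}$ at $\phi_c$ for each $c$ on the cycle, and all remaining mass at $\top$.

(c) Choose $L$ with $\ln(1+\gamma)<L<\Lambda$, and take $\delta\in\Delta_N$ that is $\gamma$-masked in every group. Put

$$\lambda=Le_n+t\delta^+,\qquad\lambda'=Le_n+t\delta^-,\qquad\mathcal E_c=\{me_b+e_c:m\ge1\}.$$

These sets are disjoint and satisfy condition 1 of Lemma S1.4. The sum $\sum_{v\in\mathcal E_c}\mu^v/v!$ equals $\mu_c(e^{\mu_b}-1)$ for $c\ne b$, and $e^{\mu_b}-1-\mu_b$ for $c=b$.

As $t\to0$, we have $\mu_b,\mu'_b=L+O(t)$, while all other block rates are $O(t)$. In both cases, the difference in condition 2 is $tu_c(e^L-1)+O(t^2)$. Hence $r_c\to e^L-1>\gamma$. For small $t$, both loads are at most $\Lambda$, and Lemma S1.4 applies in every group. □

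## S2 Special Cases of the Criterion

As in ref 2, let $Z_g$ have one row for each nonblank fingerprint of group $g$, indicating the analytes with that fingerprint. Let $Z$ stack these matrices. The *reach graph* of a group has vertices $0,\dots,C$ and an arc $d\to c$ whenever $d\ne c$ and $\phi_c\in\mathcal R_d$.

**Corollary S2.1.** *For any specification:*

*(i) $\gamma>0$ if and only if $\operatorname{rank}Z=N$.*

*(ii) If $\operatorname{rank}Z=N$ and $\phi_0,\dots,\phi_C$ are distinct in each group, then $\gamma\ge1$.*

*(iii) If $\operatorname{rank}Z=N$ and no reach graph has a directed cycle of even length, including length two, then $\gamma=\infty$.*

*Proof.* (i) The coordinates of $\sum_cu_c1_{\phi_c}$ sum to zero, and the nonblank ones form $Z_g\delta$. Thus $\delta$ is 0-masked in every group exactly when $Z\delta=0$. The claim follows because a finite $\gamma$ is attained.

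(ii) With distinct fingerprints, eq S1 gives $\|u\|=\|\sum_cu_c\nu_c\|\le\rho\|u\|$. If $\rho<1$, then $u=0$ in every group. Hence $Z\delta=0$ and $\delta=0$.

(iii) If $\delta$ is sign-masked and $u\ne0$, following partners produces a cycle with alternating signs, which has even length. So a vector that is sign-masked in every group has $Z\delta=0$ and vanishes. Apply Lemma S1.3. □

Under responsiveness and fingerprint equivalence, we may take the responsive fingerprint classes as blocks. Part (ii) then gives identifiability below $\ln2$ without monotonicity. For monotonic sensors, first change the sign of any decreasing channel and use the monotonic specification. Every arc then strictly increases the fingerprint, so the reach graph has no cycles. Part (iii) therefore contains Theorem S2.7 of ref 2.

**Corollary S2.2.** *In a group of a faithful monotonic specification, $\delta$ is sign-masked if and only if $u_0=0$ and each minimal element of $\{\phi_c:u_c\ne0\}$ is the fingerprint of both a positive and a negative block.*

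*Proof.* If $\delta$ is sign-masked, then $u_0=0$ by Lemma S1.3. A partner $d$ of $c$ has $\phi_d\preceq\phi_c$, which forces equality when $\phi_c$ is minimal. Conversely, every fingerprint in the set dominates a minimal one, and that one supplies partners of both signs. □

For monotonic sensors with responsiveness, take the responsive analytes as singleton blocks, and include the coordinatewise maximum of the fingerprints in $\mathcal Y$. This specification is faithful and saturating. Corollary S2.2 and Theorem S1.5(b) give the last row of Table 1.

**Corollary S2.3.** *Let $M\ge2$, let $Q$ be a prime power with $G\le Q\le\binom{M}{\lfloor M/2\rfloor}$, and let $k\le N=Q^{\lceil G/k\rceil}$. There are fingerprints in $\{0,1\}^M$ for $N$ analytes such that every monotonic increasing system with these fingerprints and blank $0$ is identifiable on $\Theta_k(\infty)$.*

*Proof.* Following ref 9, identify the analytes with the polynomials over $\mathbb F_Q$ of degree below $\lceil G/k\rceil$, and the groups with distinct field elements. Encode each field element by a different binary word of weight $\lfloor M/2\rfloor$. The fingerprint of an analyte in a group is the encoding of its value there. Use singleton blocks.

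Suppose that $\delta\in\Delta_k$ is sign-masked in every group. It sums to zero, so it has a positive analyte. That analyte agrees with some negative analyte in at most $k(\lceil G/k\rceil-1)<G$ groups. In a remaining group, its fingerprint belongs to no negative analyte. The fingerprint is also minimal, because distinct words of equal weight are incomparable. This contradicts Corollary S2.2, so $\gamma_k=\infty$. □

The next result parallels the hardness of recognizing L-matrices.⁸

**Corollary S2.4.** *Deciding whether $\gamma=\infty$ is coNP-complete for faithful monotonic specifications with singleton blocks and $\mathcal Y=\{0,1\}^2$.*

*Proof.* A certificate for $\gamma<\infty$ consists of the signs of a nonzero $\delta$ and of its vectors $u$ in all groups. Sign masking is checked directly, and linear programming checks that the signs can be realized.

For hardness, we use the NP-complete Set Splitting problem:¹⁰ given nonempty subsets of a finite set $\mathcal V$, decide whether $\mathcal V$ has a two-coloring in which none of them is monochromatic. Create analytes $i$ and $\bar i$ for each $i\in\mathcal V$. Create one group for each given subset, each pair $\{i,\bar i\}$, and each triple $\{i,j,\bar j\}$ with $i\ne j$. In that group, members of the set have fingerprint $(1,0)$, all other analytes have $(1,1)$, and the blank is $(0,0)$.

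By Corollary S2.2, a nonzero $\delta$ is sign-masked in every group exactly when it sums to zero and, on each listed set, either vanishes or takes both signs. A valid coloring gives such a vector through $\delta_i=-\delta_{\bar i}=\pm1$. Conversely, the pairs force $\delta_i$ and $\delta_{\bar i}$ to vanish together, so some $\delta_i\ne0$. The triples then force every $\delta_j\ne0$, and the signs give a valid coloring. □

**Example S2.5 (The Constant ln 2 Is Optimal for Deterministic Sensors).** Let $N=2$ and $G=1$. Set $f(0)=0$, set $f=1$ on $e_1$ and on $me_1+e_2$ for $m\ge1$, and set $f=2$ elsewhere. The fingerprints are 1 and 2, so every hypothesis of ref 2 except monotonicity holds. For $\lambda=(\Lambda-s,s)$, we have $P_\lambda(0)=e^{-\Lambda}$ and

$$e^\Lambda P_\lambda(1)=\Lambda-s+s(e^{\Lambda-s}-1).$$

The right side equals $\Lambda$ at $s=0$, has slope $e^\Lambda-2$ there, and vanishes at $s=\Lambda$. If $\Lambda>\ln2$, it returns to $\Lambda$ at some $s\in(0,\Lambda)$. Two different samples of load $\Lambda$ then have the same reading law.

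**Example S2.6 (The Form of Fingerprint Equivalence Matters).** Definition S2.3 of ref 2 constrains only signals supported within one fingerprint class. Let $N=5$. Group 1 reads

$$f(x)=\max\big\{\mathbb 1[x\ne0],\ 2\cdot\mathbb 1[x_4\ge1],\ 3\cdot\mathbb 1[x_5+x_3x_4\ge1]\big\},$$

and groups 2 and 3 read $\mathbb 1[x_1+x_4\ge1]$ and $\mathbb 1[x_2+x_4\ge1]$. These sensors are monotonic, obey responsiveness, and satisfy that definition. The rows of $Z$ are $e_1+e_2+e_3$, $e_4$, $e_5$, $e_1+e_4$, and $e_2+e_4$, so its rank is 5.

Along $\lambda=(2-t,2-t,2t,t,2-t)$, the laws in groups 2 and 3 are constant. In group 1,

$$P(f=0)=e^{-6},\qquad P(f\le1)=e^{-2},\qquad P(f=2)=e^{-2}e^{-t}(1-e^{-t}).$$

Thus $t=\ln3$ and $t=\ln(3/2)$ give identical laws in every group.

## S3 Recovery from Finitely Many Partitions

### S3.1 Error Bound for Maximum Likelihood Estimation

Put $\rho=e^\Lambda-1$ and $S_j=1+\rho+\dots+\rho^j$. We use Pinsker's inequality $\|P-P'\|^2\le2\,\mathrm{KL}(P\|P')$ and the bound $\mathrm{KL}\le\chi^2$ (ref 11).

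**Lemma S3.1.** *Consider a group of a monotonic specification with distinct $\phi_0,\dots,\phi_C$, indexed so that $\phi_c\prec\phi_d$ implies $c<d$. Suppose that every chain of nonblank fingerprints has at most $h$ elements. Then each matrix $\bar A$ of Lemma S1.1, including $A(\lambda)$ itself, is invertible. Column $c$ of $\bar A^{-1}$ has norm at most $e^\Lambda S_{\min(h,C-c)}$. If $\rho\le1$, every entry of $\bar A^{-1}$ has absolute value at most $e^\Lambda$.*

*Proof.* Write $\bar A=\theta(I+T)W$. Here $W$ is diagonal with $W_{cc}=1+\nu_c(\phi_c)\ge1$, while $T$ has zero diagonal and $T_{dc}=\nu_c(\phi_d)/W_{cc}$ for $d\ne c$. The matrix $T$ is nonnegative, has column sums at most $\rho$, and satisfies $T_{dc}=0$ unless $\phi_c\prec\phi_d$. Hence column $c$ of $T^j$ vanishes for $j>\min(h,C-c)$, and

$$\bar A^{-1}=\theta^{-1}W^{-1}\sum_{j\ge0}(-T)^j.$$

This proves the column bound. If $\rho\le1$, then $T$ defines a killed Markov chain that never revisits a state. The sum $\sum_j(T^j)_{dc}$ is the probability of visiting $d$ from $c$, so it is at most 1. □

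**Theorem S3.2.** *Let $\Lambda<\ln(1+\gamma_k)$ and $\lambda\in\Theta_k(\Lambda)$. Suppose that a conforming system has finite reading sets $\mathcal Y^g$ and reads $D$ independent partitions in each group. Any maximizer $\hat\lambda$ of the likelihood over $\Theta_k(\Lambda)$ satisfies*

$$\mathbb E\|\hat\lambda-\lambda\|^2\le\frac{8\kappa^2}{D}\sum_g(|\mathcal Y^g|-1),$$

*with $\kappa$ as in eq S3. If every group meets the hypotheses of Lemma S3.1, we may take $\kappa=e^\Lambda S_h/\zeta$, where $\zeta=\min_{\delta\in\Delta_k}\max_g\|Z_g\delta\|$. For $M$ binary channels, we may take $h=M$.*

*Proof.* Let $\hat P^g$ be the empirical law in group $g$. Maximality of the likelihood gives

$$\sum_g\mathrm{KL}(\hat P^g\|P^g_{\hat\lambda})\le\sum_g\mathrm{KL}(\hat P^g\|P^g_\lambda).$$

The triangle and Pinsker inequalities then give

$$\sum_g\|P^g_{\hat\lambda}-P^g_\lambda\|^2\le8\sum_g\mathrm{KL}(\hat P^g\|P^g_\lambda).$$

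Each divergence on the right has expectation at most $\mathbb E\chi^2(\hat P^g\|P^g_\lambda)\le(|\mathcal Y^g|-1)/D$. Now apply eq S3.

For the explicit constant, $\zeta>0$ because $\gamma_k>0$. Equation S2 and Lemma S3.1 give $\|Z_g\delta\|\le\|u\|\le e^\Lambda S_h\|P^g_\lambda-P^g_{\lambda'}\|$, which yields eq S3 with the stated $\kappa$. □

### S3.2 Optimal Number of Partitions

Consider all monotonic increasing functions $f:\mathbb Z_+^N\to\mathbb R^M$, with any $M$, for which $f(0),f(e_1),\dots,f(e_N)$ are distinct. Let $D^*(N,\Lambda,\varepsilon)$ be the least $D$ such that every such $f$ admits an estimator, based on $D$ independent readings $f(x)$, with $\mathbb E\|\hat\lambda-\lambda\|\le\varepsilon$ for all $\lambda\in\Theta_N(\Lambda)$. The estimator may depend on $f$ and $\Lambda$. All implied constants below depend only on $\Lambda>0$.

**Lemma S3.3.** *For $0<\varepsilon\le1$, we have $D^*=O(N/\varepsilon^2)$ if $\rho<1$, and $D^*=O(\rho^{2N}/\varepsilon^2)$ if $\rho>1$. If $\rho=1$ and $\varepsilon\le N^{-2}$, then $D^*=O(N^2/\varepsilon^2)$.*

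*Proof.* Use singleton blocks, indexed as in Lemma S3.1, and put $\xi=(\hat P-P_\lambda)|_{\mathcal F}$. Let $\hat\lambda\in\Theta_N(\Lambda)$ minimize $\sum_{c=0}^NS_{N-c}|\hat P(\phi_c)-P_{\hat\lambda}(\phi_c)|$. Equation S2, Lemma S3.1, and the triangle inequality give

$$\|\hat\lambda-\lambda\|\le2e^\Lambda\sum_cS_{N-c}|\xi_c|.$$

Since $\mathbb E\xi_c^2\le P_\lambda(\phi_c)/D$, the Minkowski and Cauchy–Schwarz inequalities yield

$$\mathbb E\|\hat\lambda-\lambda\|^2\le\frac{4e^{2\Lambda}}{D}\sum_{j=0}^NS_j^2. \tag{S4}$$

The sum is $O(N)$ for $\rho<1$ and $O(\rho^{2N})$ for $\rho>1$, which proves those two cases.

For $\rho=1$, eq S4 gives only $O(N^3/D)$, and we improve the estimate by one Newton step. Put $\delta=\lambda-\hat\lambda$, with associated $u$ and $\bar A$. Write $A=A(\lambda)$ and $\hat A=A(\hat\lambda)$. Define

$$\tilde u=\hat A^{-1}(\hat P-P_{\hat\lambda})|_{\mathcal F},\qquad\tilde\lambda=\hat\lambda+(\tilde u_1,\dots,\tilde u_N).$$

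Then $\|\tilde\lambda-\lambda\|\le\|\tilde u-u\|$. By eq S2, $\tilde u=\hat A^{-1}(\xi+\bar Au)$, so

$$\tilde u-u=A^{-1}\xi+\hat A^{-1}(A-\hat A)A^{-1}\xi+\hat A^{-1}(\bar A-\hat A)u. \tag{S5}$$

Lemma S3.1 gives $\|\hat A^{-1}\|\le2(N+1)$. It also shows that each coordinate of $A^{-1}\xi$ is the centered average of $D$ independent variables bounded by 2 in absolute value. Therefore

$$\big(\mathbb E\|A^{-1}\xi\|^2\big)^{1/2}\le2(N+1)/\sqrt D.$$

Two Poisson vectors can be coupled to differ with probability at most the $\ell_1$ distance between their means. Hence $\|A-\hat A\|$ and $\|\bar A-\hat A\|$ are at most $2\|\delta\|$. Also, $\|u\|\le2\|\delta\|$. Substituting in eq S5 and using Cauchy–Schwarz with eq S4 gives

$$\mathbb E\|\tilde\lambda-\lambda\|=O\!\left(\frac N{\sqrt D}+\frac{N^{7/2}}D+\frac{N^4}D\right).$$

For $\varepsilon\le N^{-2}$, this is at most $\varepsilon$ once $D$ is a sufficiently large multiple of $N^2/\varepsilon^2$. □

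The lower bounds use the methods of Le Cam and Assouad,¹¹ through the following fact. Suppose that two parameter values are at distance $a$ and their data laws have divergence at most $1/8$. By Pinsker's inequality, the laws share mass at least $3/4$. The triangle inequality then shows that the expected error of any estimator, averaged over the two values, is at least $3a/8$.

**Lemma S3.4.** *(i) If $0<\varepsilon\le\Lambda/8$, then $D^*>N\Lambda/(512\varepsilon^2)$, even when $x$ is observed directly.*

*(ii) Let $N\ge3$, $0<\eta\le\Lambda/4$, and $0<\varepsilon\le\eta/4$. With $\rho_\eta=e^{\Lambda-2\eta}-1$,*

$$D^*>\frac{\Lambda(e^{\Lambda/2}-1)^2}{768\,\varepsilon^2}\Big(\sum_{j=0}^{N-3}\rho_\eta^{\,j}\Big)^2. \tag{S6}$$

*Proof.* (i) Let $\lambda_n=m(1\pm\alpha)$ with independent uniform signs, where $m=\Lambda/(2N)$ and $\alpha=4\varepsilon/\Lambda\le1/2$. Two such vectors that differ in one sign give laws of $D$ copies of $x$ with divergence at most

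$$D\,\frac{(2m\alpha)^2}{m(1-\alpha)}\le8Dm\alpha^2.$$

This is at most $1/8$ when $D\le N\Lambda/(512\varepsilon^2)$. Each coordinate then has average error at least $3m\alpha/4$, and the total is at least $3\varepsilon/2$.

(ii) Take the scalar sensor with $f(0)=0$ and

$$f(x)=\min\big\{N,\ \max\operatorname{supp}(x)+\mathbb 1[\|x\|\ge2]\big\}\qquad(x\ne0).$$

It is monotonic, and $f(e_c)=c$. Put $s_c=\lambda_1+\dots+\lambda_c$, with $s_0=0$, and $\psi(s)=e^s-s$. For $1\le c<N$, we have $f(x)\le c$ exactly when $x$ is supported on $\{1,\dots,c-1\}$ or $x=e_c$. Thus

$$P_\lambda(f\le c)=e^{-s_N}\big(s_c+\psi(s_{c-1})\big). \tag{S7}$$

For $t\ge0$, define $\lambda$ and $\lambda'$ recursively in $c$ by

$$d_0=0,\quad d_1=t,\quad d_c=\psi(s_{c-1})-\psi(s_{c-1}+d_{c-1})\ \ (2\le c<N),\quad d_N=0,$$

$$\lambda_1=\tfrac\Lambda2,\quad\lambda_2=\tfrac\Lambda2-\eta,\quad\lambda_c=(d_c-d_{c-1})^-\ \ (c\ge3),\quad\lambda'_c=\lambda_c+d_c-d_{c-1}.$$

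The partial sums of $\lambda'$ are $s_c+d_c$. The distance $\|\lambda-\lambda'\|$ is continuous in $t$, vanishes at $t=0$, and is at least $t$. Choose $t$ so that it equals $4\varepsilon\le\eta$. Then $\lambda'_2\ge\Lambda/2-2\eta\ge0$, and all other coordinates are nonnegative by construction. Both vectors have the same load $s_N\le\Lambda-\eta+4\varepsilon\le\Lambda$.

By eq S7, the two laws have equal values of $P(f\le c)$ for $2\le c<N$, and their blank probabilities agree. They therefore differ only at readings 1 and 2, by $\pm e^{-s_N}t$. Under $\lambda$, these readings have probabilities at least $e^{-s_N}\Lambda/2$ and $e^{-s_N}\Lambda/4$. Hence

$$\mathrm{KL}(P_{\lambda'}\|P_\lambda)\le\chi^2(P_{\lambda'}\|P_\lambda)\le6t^2/\Lambda.$$

If $D\le\Lambda/(48t^2)$, every estimator has expected error at least $3\varepsilon/2$ at one of the two vectors. So $D^*>\Lambda/(48t^2)$.

It remains to bound $t$. Since $\psi'(s)=e^s-1$, we have $d_2\le-(e^{\Lambda/2}-1)t$. For $c\ge2$, both $s_c$ and $s_c+d_c$ are at least $\Lambda-2\eta$. By the mean value theorem, $d_1,\dots,d_{N-1}$ alternate in sign, and $|d_{c+1}|\ge\rho_\eta|d_c|$ for $2\le c\le N-2$. Consequently,

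$$4\varepsilon=\sum_{c=1}^N|d_c-d_{c-1}|\ge\sum_{c=2}^{N-1}|d_c|\ge(e^{\Lambda/2}-1)\,t\sum_{j=0}^{N-3}\rho_\eta^{\,j}.$$

Substituting this bound on $t$ gives eq S6. □

**Theorem S3.5.** *Fix $\Lambda>0$, put $\varepsilon_0=\min(1,\Lambda/16)$, and let $N\ge3$. Up to factors depending only on $\Lambda$,*

$$D^*(N,\Lambda,\varepsilon)\asymp\begin{cases}N/\varepsilon^2,&\Lambda<\ln2,\quad0<\varepsilon\le\varepsilon_0,\\ N^2/\varepsilon^2,&\Lambda=\ln2,\quad0<\varepsilon\le\varepsilon_0/N^2,\\ (e^\Lambda-1)^{2N}/\varepsilon^2,&\Lambda>\ln2,\quad0<\varepsilon\le\varepsilon_0/N.\end{cases}$$

*For $\Lambda>\ln2$, $D^*$ also grows exponentially in $N$ at every sufficiently small fixed $\varepsilon$.*

*Proof.* Lemma S3.3 gives the upper bounds, and Lemma S3.4(i) gives the first lower bound.

For the other two, take $\eta=\Lambda/(4N)$ in eq S6. The function $\ln(e^s-1)$ is Lipschitz on $[\Lambda/2,\Lambda]$, so $\rho_\eta\ge\rho e^{-K/N}$ for a constant $K$ depending only on $\Lambda$. The sum in eq S6 is then at least $e^{-K}S_{N-3}$. We have $S_{N-3}=N-2\ge N/3$ when $\rho=1$, and $S_{N-3}\ge\rho^{N-3}$ when $\rho>1$.

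For the last assertion, fix $\eta$ small enough that $\rho_\eta>1$, and apply eq S6 with any fixed $\varepsilon\le\eta/4$. □
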